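\documentclass[12pt]{article}
\usepackage{natbib,times,amsmath,amsthm,amssymb,bm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\trans}{^{\scriptscriptstyle\top}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title{Optimal Semidefinite Relaxations of Task Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The cluster norm and the spectral $k$-support norm are convex surrogates for the assumption that $m$ tasks in dimension $d$ form $k$ clusters. Their Rademacher complexity corresponds to about $k$ examples per task, whereas that of the clustered model corresponds to about $\log k$. We determine how much of this gap any semidefinite representable regularizer can close. If $d^{\ell+\varepsilon}\le m\le d^{\ell+1-\varepsilon}$ for an integer $\ell\ge1$, and $k$ is large but at most a small power of $d$, the best value is asymptotic to $(\ell!\,k)^{1/\ell}$. An explicit norm of polynomial size attains it, and no semidefinite program of size $\exp(d^c)$ does better. The lower bound is unconditional. In particular, the centered spectral $k$-support norm is optimal, including the leading constant, for $m$ between $d^{1+\varepsilon}$ and $d^{2-\varepsilon}$, and it is suboptimal by a power of $k$ once $m\ge d^{2+\varepsilon}$. We give consequences for multitask learning, exact recovery and relaxations of $k$-means.
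\end{abstract}

\section{Introduction}
We are concerned with convex relaxations of the set of clustered matrices
\[
\C_k=\big\{W\in\R^{d\times m}:\ W\text{ has at most $k$ distinct columns},\ \|W\|_F^2\le m\big\},
\]
where the columns $w_1,\dots,w_m$ are the weight vectors of $m$ tasks. A \emph{relaxation} is a convex set $K\supseteq\C_k$, for instance a ball of a regularizer. Its \emph{complexity} is
\[
\Rad(K)=\frac1m\,\E\sup_{W\in K}\ip GW,
\]
where $G=[g_1,\dots,g_m]$ has independent standard Gaussian entries. With $n$ standard Gaussian inputs per task, the Rademacher complexity of the multitask class defined by $K$ is exactly $\Rad(K)/\sqrt n$. Thus $\Rad(K)^2$ is the number of examples per task at which uniform convergence sets in.

The standard relaxation comes from the cluster norm of \citet{Jacob}. \citet{MPS} showed that this norm is orthogonally invariant and includes the spectral version of the $k$-support norm of \citet{Argyriou}. They found that the centered norms performed best on multitask data, and they left oracle inequalities, Rademacher complexities and the comparison with other families of regularizers as open directions. A spectral norm, however, sees only that a clustered matrix has low rank. For $m\gg kd$ the spectral relaxation has $\Rad^2\approx k$, in line with the trace norm bounds of \citet{Maurer}, while the convex hull of $\C_k$ has $\Rad^2=O(\log k)$. The question is whether a tractable convex regularizer can exploit clustering beyond low rank, and by how much.

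We answer this question for semidefinite programs. A set has \emph{size} at most $s$ if it is an affine image of an affine section of the cone of $s\times s$ positive semidefinite matrices. This covers linear and second order cone programs, the norms above, the $k$-means relaxation of \citet{Peng} and the sum of squares hierarchy. We prove that, for large $k\le d^c$,
\[
\inf_{K\text{ of size}\le s}\Rad(K)^2\sim(\ell!\,k)^{1/\ell}
\qquad\text{if } d^{\ell+\varepsilon}\le m\le d^{\ell+1-\varepsilon},
\]
for every $s$ between a fixed polynomial in $d,m$ and $\exp(d^c)$. As tasks are added, the optimal value descends through the steps $k$, $\sqrt{2k}$, $\sqrt[3]{6k},\dots$

The tradeoff between the cost of a relaxation and its Gaussian complexity was put forward by \citet{CJ}. \citet{LRS} proved the first superpolynomial lower bounds for general semidefinite relaxations of explicit problems, and we follow their idea of using entropy to approximate a semidefinite factor by low degree squares; see \citet{KL} for recent exponential bounds for constraint satisfaction. We test the factorization against a pseudocalibrated density \citep{Barak,HKP}, as \citet{BCR} did for linear programs. Hidden directions with matching moments come from \citet{DKS}, and the use of an undetectable planted model against certification from \citet{BKW}. The closest lower bounds for Gaussian data that we know concern the sum of squares hierarchy alone \citep{Ghosh,DKPP}, or low degree estimators of a planted clustering \citep{CV}. Our upper bound builds on the moment certificates of \citet{HL} and \citet{KSS}, where exponents of order $1/\ell$ already appear. To our knowledge, no lower bound on $\Rad(K)$ beyond that of the convex hull was known for general semidefinite relaxations of $\C_k$.

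Our results are the following.
\begin{itemize}
\item We define a sequence of norms, each of polynomial size, which attain $\Rad^2\sim(\ell!\,k)^{1/\ell}$ once $m\ge d^{\ell+\varepsilon}$.
\item We prove a matching lower bound for all relaxations of size $\exp(d^c)$ when $m\le d^{\ell+1-\varepsilon}$. It assumes no symmetry and no complexity conjecture.
\item We show that on the first step the centered spectral relaxation is asymptotically optimal for every $2\le k\le d^c$.
\end{itemize}

Section \ref{sec:main} states the main theorem, and Section \ref{sec:norm} constructs the norms. Section \ref{sec:lower} reduces the lower bound to a moment problem, which is solved in Section \ref{sec:moments}. Section \ref{sec:mtl} contains the applications and Section \ref{sec:end} some closing remarks. Two auxiliary lemmas are proved in the appendix.

\section{Complexity of Relaxations}\label{sec:main}
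We begin with the two relaxations mentioned above. Let $\|\cdot\|_{(k)}$ be the spectral $k$-support norm, whose unit ball is the convex hull of the matrices of rank at most $k$ and Frobenius norm at most one. Let $\Pi=I-\mathbf 1\mathbf 1\trans/m$. For $k\geq2$ the centered spectral relaxation is
\[
K_{\rm sp}=\big\{W:\ \|W\Pi\|_{(k-1)}\le\sqrt m,\ \|W\mathbf 1\|_2\le m\big\}.
\]
It has size $O(d+m)$, because $\|V\|_{(k-1)}^2$ is the infimum of $\tr(V\Sigma^{-1}V\trans)$ over $0\prec\Sigma\preceq I$ with $\tr\Sigma\le k-1$ \citep{MPS}.

\begin{proposition}\label{prop:basic}
The set $K_{\rm sp}$ is a relaxation, and
\begin{align*}
\Rad(K_{\rm sp})&\le\sqrt{k-1}\,\big(1+\sqrt{d/m}\big)+\sqrt{d/m},\\
\Rad(\conv\C_k)&\le\sqrt{2\log k}+\sqrt{kd/m}.
\end{align*}
\end{proposition}
\begin{proof}
If $W\in\C_k$, then $W\Pi$ has rank at most $k-1$, so $W\in K_{\rm sp}$. On $K_{\rm sp}$ we have $\ip GW\le\sqrt{m(k-1)}\,\|G\|_{\rm op}+\|G\mathbf 1\|_2$, and $\E\|G\|_{\rm op}\le\sqrt m+\sqrt d$. For the second bound, $\C_k$ is a union of at most $k^m$ balls of radius $\sqrt m$ in subspaces of dimension at most $kd$. The norm of the projection of $G$ on such a subspace is $1$-Lipschitz with mean at most $\sqrt{kd}$. By Gaussian concentration, the expected maximum is at most $\sqrt{kd}+\sqrt{2m\log k}$.
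\end{proof}

\begin{theorem}\label{thm:main}
Fix an integer $\ell\ge1$ and $\varepsilon,\eta\in(0,1)$. There are $c=c(\ell,\varepsilon)>0$, $k_0=k_0(\ell,\eta)$ and $d_0=d_0(\ell,\varepsilon,\eta)$ such that the following hold for $d\ge d_0$.
\begin{enumerate}
\item[(i)] If $m\ge d^{\ell+\varepsilon}$ and $k\ge k_0$, there is a relaxation $K$ of size $O(m^2d^\ell)$ with
\[
\Rad(K)^2\le(1+\eta)(\ell!\,k)^{1/\ell}.
\]
\item[(ii)] If $d\le m\le d^{\ell+1-\varepsilon}$ and $k_0\le k\le d^c$, every relaxation $K$ of size at most $\exp(d^c)$ has
\[
\Rad(K)^2\ge(1-\eta)(\ell!\,k)^{1/\ell}.
\]
\item[(iii)] If $d\le m\le d^{2-\varepsilon}$ and $2\le k\le d^c$, every relaxation $K$ of size at most $\exp(d^c)$ has $\Rad(K)^2\ge(1-\eta)(k-1)$.
\end{enumerate}
\end{theorem}

By Proposition \ref{prop:basic}, $K_{\rm sp}$ asymptotically attains the bound in (iii) whenever $m/d\to\infty$.

\subsection{Hermite Polynomials}
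We use some standard facts about the standard Gaussian measure $\gamma$ \citep[see e.g.][]{Janson}. For a function $F$ with scalar or matrix values we write $\|F\|_q=(\int\|F\|_F^q\,d\gamma)^{1/q}$. The orthonormal Hermite polynomials satisfy $h_0=1$ and
\begin{equation}\label{eq:rec}
xh_j(x)=\sqrt{j+1}\,h_{j+1}(x)+\sqrt j\,h_{j-1}(x).
\end{equation}
The polynomial $\sqrt{j!}\,h_j$ is monic, and its zeros lie in $[-2\sqrt j,2\sqrt j]$. For a multi-index $\alpha$ let $h_\alpha(x)=\prod_ih_{\alpha_i}(x_i)$. For unit vectors $u,u'$ and $g\sim\gamma$,
\begin{equation}\label{eq:corr}
\E\,h_i(\ip ug)\,h_j(\ip{u'}g)=1_{\{i=j\}}\ip u{u'}^j.
\end{equation}
If $p_j$ is the component of Hermite degree $j$ of a scalar polynomial $p$, hypercontractivity states that
\begin{equation}\label{eq:hyper}
\|p\|_q^2\le\sum_j(q-1)^j\|p_j\|_2^2,\qquad q\ge2.
\end{equation}
Finally, $P_\tau F(x)=\E F(e^{-\tau}x+\sqrt{1-e^{-2\tau}}\,g)$ is the Ornstein--Uhlenbeck semigroup. It preserves means and positive semidefiniteness, contracts every $\|\cdot\|_q$, and multiplies the component of degree $j$ by $e^{-\tau j}$.

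\section{Higher Order Cluster Norms}\label{sec:norm}
This section proves part (i). A \emph{pseudomeasure} is a linear functional $\mu$ on the polynomials in $\theta\in\R^d$ of degree at most $2\ell$ which is nonnegative on squares and is zero on polynomials that vanish on the unit sphere. Pseudomeasures form a cone of size $\binom{d+\ell}\ell$. For $q=1,\dots,m$ put
\[
b_q=(\ell!\,m/q)^{1/(2\ell)},\qquad \omega_q=q\,(2\sqrt\ell+b_q).
\]
We define
\[
\Omega_\ell(W)=\min\sum_{q=1}^m\omega_q\,\mu_q(1),
\]
where the minimum is over functionals $\mu_q$ and $\mu_{q,t}$ ($1\le q,t\le m$) such that $\mu_{q,t}$ and $\mu_q-\mu_{q,t}$ are pseudomeasures and
\[
\sum_{t=1}^m\mu_{q,t}(1)\le q\,\mu_q(1),\qquad w_t=\sum_{q=1}^m\mu_{q,t}(\theta).
\]
Informally, $\mu_q$ lists the centers of the clusters with $q$ members, and $\mu_{q,t}$ selects the center used by task $t$. The function $\Omega_\ell$ is convex, positively homogeneous and even. It is finite by the construction in the next proof, and it vanishes only at zero because $\|\mu(\theta)\|_2\le\mu(1)$ for every pseudomeasure. Hence it is a norm. It does not depend on $k$, and its balls have size $O(m^2d^\ell)$.

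\begin{theorem}\label{thm:upper}
Let $\rho=(\ell!\,k)^{1/(2\ell)}+2\sqrt\ell$ and $K_\ell=\{W:\Omega_\ell(W)\le m\rho\}$. Then $K_\ell$ is a relaxation. Moreover $\Rad(K_\ell)\le(1+o(1))\rho$ as $d\to\infty$, uniformly in $k$ and in $m\ge d^{\ell+\varepsilon}$.
\end{theorem}
\begin{proof}
Let $W\in\C_k$ have clusters $S_j$ of sizes $q_j=mp_j>0$, with centers $r_j\theta_j$, where $r_j\ge0$ and $\|\theta_j\|_2=1$. Take $\mu_q=\sum_{j:q_j=q}r_j\delta_{\theta_j}$. Take $\mu_{q_j,t}=r_j\delta_{\theta_j}$ for $t\in S_j$, and let the other $\mu_{q,t}$ be zero. This choice is feasible. Since $\sum_jp_jr_j^2\le1$, the Cauchy--Schwarz inequality and concavity give
\[
\frac{\Omega_\ell(W)}m\le\sum_jp_jr_j\Big(2\sqrt\ell+(\ell!/p_j)^{1/(2\ell)}\Big)
\le2\sqrt\ell+\Big(\ell!^{1/\ell}\sum_jp_j^{1-1/\ell}\Big)^{1/2}\le\rho.
\]

Next we bound the dual norm of $G$. Let $\phi(g)=(h_\alpha(g))_{|\alpha|=\ell}$ and $v(\theta)=(\sqrt{\ell!/\alpha!}\,\theta^\alpha)_{|\alpha|=\ell}$. On the unit sphere, $h_\ell(\ip g\theta)=\ip{\phi(g)}{v(\theta)}$ and $\|v(\theta)\|_2=1$. Let $\Lambda$ be the largest eigenvalue of $\hat\Sigma=\frac1m\sum_t\phi(g_t)\phi(g_t)\trans$. As $v\trans(\Lambda I-\hat\Sigma)v$ is a sum of squares, every pseudomeasure satisfies
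\begin{equation}\label{eq:cert}
\sum_t\mu\big(h_\ell(\ip{g_t}\theta)^2\big)\le m\Lambda\,\mu(1).
\end{equation}
The location of the zeros of $h_\ell$ gives $\ell!\,h_\ell(x)^2\ge(x-2\sqrt\ell)_+^{2\ell}$. By the inequality of arithmetic and geometric means, for all $x\in\R$,
\[
x\le2\sqrt\ell+\Big(1-\frac1{2\ell}\Big)b_q+\frac{\ell!\,h_\ell(x)^2}{2\ell\,b_q^{2\ell-1}}.
\]
The difference of the two sides is a nonnegative univariate polynomial, hence a sum of squares. We substitute $x=\ip{g_t}\theta$, apply $\mu_{q,t}$, bound it by $\mu_q$ in the last term, and sum over $t$. By \eqref{eq:cert} and $\ell!\,m=qb_q^{2\ell}$,
\begin{align*}
\sum_t\ip{g_t}{\mu_{q,t}(\theta)}
&\le q\Big(2\sqrt\ell+\Big(1-\frac1{2\ell}\Big)b_q+\frac{\Lambda b_q}{2\ell}\Big)\mu_q(1)\\
&\le\max(1,\Lambda)\,\omega_q\,\mu_q(1).
\end{align*}
Summing over $q$ gives $\ip GW\le\max(1,\Lambda)\,\Omega_\ell(W)$.

The vectors $\phi(g_t)$ are independent and isotropic, and their dimension is at most $d^\ell$. Rudelson's inequality \citep[Theorem 5.48]{V12} states that $\E\|\hat\Sigma-I\|_{\rm op}\le C\max(\sqrt y,y)$, where $y=\frac{\log m}m\E\max_t\|\phi(g_t)\|_2^2$. Inequality \eqref{eq:hyper} with exponent $2\log m$ gives $\E\max_t\|\phi(g_t)\|_2^2\le e\,d^\ell(2\log m)^\ell$. Thus $y\to0$ and $\E\max(1,\Lambda)\to1$.
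\end{proof}

Part (i) of Theorem \ref{thm:main} follows by taking $k_0$ and $d_0$ large.

\section{Lower Bounds for Semidefinite Relaxations}\label{sec:lower}
We now show that a small semidefinite program finds as much cluster structure in Gaussian noise as there is in a distribution with the same low order moments. A random vector $X\in\R^r$ \emph{matches $j$ moments} if $\E h_\alpha(X)=0$ for $1\le|\alpha|\le j$. It is \emph{$R$-tame} if $\E h_\alpha(X)^2\le R^{2|\alpha|}$ for all $\alpha$. By \eqref{eq:rec} and induction, $|h_j(x)|\le(1+|x|)^j$, so a vector with entries bounded by $R-1$ is $R$-tame.

\begin{theorem}\label{thm:transfer}
Let $(J,X)$ be a random element of $\{1,\dots,k\}\times\R^r$, where $r\le d$ and $X$ is $R$-tame and matches $2\ell+1$ moments. Let $v_1,\dots,v_k\in\R^r$ be unit vectors. For an integer $L\ge2$ put
\[
D=36L^4,\qquad d'=\lfloor d/r\rfloor,\qquad \kappa=D\sqrt{2D/d'},\qquad\zeta=\kappa rR^2,
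\]
and suppose that $\zeta\le\frac12$ and $m\zeta^{2\ell+2}\le1$. Then every relaxation $K\subseteq\{\|W\|_F^2\le m\}$ of size $s\le e^{L/2}$ satisfies
\[
\Rad(K)\ge e^{-1/L}\,\E\ip X{v_J}-\frac3{\sqrt m}-600\sqrt d\,e^{-L/2}.
\]
\end{theorem}

The proof rests on three lemmas. The first is the factorization theorem of \citet{GPT}, with a rescaling in the manner of \citet{BDP}. A proof is given in the appendix. We write $\sigma_K(G)=\sup_{W\in K}\ip GW$.

\begin{lemma}\label{lem:factor}
Let $K\subseteq\{\|W\|_F^2\le m\}$ have size at most $s$, and let $(W_z)$ be a finite family in $K$. There are positive semidefinite $s\times s$ matrices $B_z$ and $A(G)$, with $A$ Borel measurable, such that for all $G$ and $z$,
\[
\sigma_K(G)-\ip G{W_z}=\tr(A(G)B_z),\qquad\tr B_z\le s,\qquad\tr A(G)\le2\sqrt m\,\|G\|_F.
\]
\end{lemma}

\subsection{Approximation by Positive Polynomials}
The second lemma says that, after slight smoothing, any positive semidefinite function is exponentially close to a polynomial which is positive semidefinite \emph{everywhere}. The degree does not depend on the number of variables.

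\begin{lemma}\label{lem:approx}
Let $L\ge2$ be an integer, $D=36L^4$ and $s\le e^L$. Let $A$ be a measurable function with values in the $s\times s$ positive semidefinite matrices, with $\|A\|_2<\infty$. There is a matrix polynomial $S$ of degree at most $2D$, positive semidefinite at every point, such that
\[
\|P_{1/L}A-S\|_{D/(D-1)}\le100\,e^{-L}\|A\|_2.
\]
\end{lemma}
\begin{proof}
Assume $\|A\|_2=1$ and put $\delta=1/(18L^3)$. We call $\E\tr F$ the mass of a positive semidefinite function $F$. The mass of $A$ is at most $\sqrt s$.

\emph{Step 1: removing half of the mass.} Let $F\succeq0$ have $\|F\|_2\le1$ and mass $M\ge e^{-L}$. Put $H(F)=\E\tr(F\log F)$. Jensen's inequality, applied to the eigenvalues once with $x\log x$ and once with $\log x$, gives
\[
M\log(M/s)\le H(F)\le M\log(\|F\|_2^2/M)\le M\log(1/M).
\]
The same bounds hold for every $P_\tau F$, and they differ by at most $3LM$. Hence there is an integer $0\le i<6L$ for which $F'=P_{i\delta}F$ satisfies
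\[
H(F')-H(P_\delta F')\le M/2.
\]

For positive semidefinite matrices $N,N'$ such that the range of $N$ lies in that of $N'$,
\begin{equation}\label{eq:klein}
\tr(N\log N-N\log N'-N+N')\ge\|N^{1/2}-N'^{1/2}\|_F^2.
\end{equation}
To see this, expand both sides in the two eigenbases. Each becomes a sum over pairs of eigenvalues $(a,b)$, weighted by the squared inner product of the eigenvectors, and $a\log(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$.

Let $x,y$ be standard Gaussian vectors with correlation $e^{-\delta}$, so that $P_\delta F'(x)=\E[F'(y)\mid x]$. Put $\psi=F'^{1/2}$ and $a=P_\delta\psi$. The function
\[
F''=P_\delta(\psi^2)-a^2
\]
is a conditional variance, so $F''\succeq0$. Conditional means minimize squared error, so the mass of $F''$ is
\begin{align*}
\E\|\psi(y)-a(x)\|_F^2&\le\E\|F'(y)^{1/2}-(P_\delta F'(x))^{1/2}\|_F^2\\
&\le H(F')-H(P_\delta F')\le M/2.
\end{align*}
Here we used \eqref{eq:klein} with $N=F'(y)$ and $N'=\E[N\mid x]$, for which the range condition holds almost surely. We have obtained $P_{(i+1)\delta}F=a^2+F''$. Moreover $\|F''\|_2\le1$, because $0\preceq F''\preceq P_{(i+1)\delta}F$.

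\emph{Step 2: iteration.} Start from $F=A$ and apply Step 1 to the successive remainders until the mass is below $e^{-L}$. Since $2^{-3L}\sqrt s<e^{-L}$, there are at most $3L$ rounds. They use total time at most $3L\cdot6L\delta=1/L$. Applying the semigroup for the remaining time, we get
\[
P_{1/L}A=\sum_jP_{\tau_j}(a_j^2)+F_*,\qquad a_j=P_\delta\psi_j,
\]
where $\tau_j\ge0$, $\|F_*\|_1\le e^{-L}$ and $\sum_j\|\psi_j\|_2^2\le2\sqrt s$.

\emph{Step 3: truncation.} Let $p_j$ be the Hermite truncation of $a_j$ at degree $D$, and put $S=\sum_jP_{\tau_j}(p_j^2)$. The $p_j$ are symmetric, so $S$ is positive semidefinite everywhere, and its degree is at most $2D$. We have $\|a_j-p_j\|_2\le e^{-\delta D}\|\psi_j\|_2$ and $\delta D=2L$. Hence $\|a_j^2-p_j^2\|_1\le2e^{-2L}\|\psi_j\|_2^2$, and
\[
\|P_{1/L}A-S\|_1\le e^{-L}+4\sqrt s\,e^{-2L}\le5e^{-L}.
\]
Applying \eqref{eq:hyper} to each entry gives $\|p_j^2\|_2\le\|p_j\|_4^2\le3^D\|\psi_j\|_2^2$. Hence $\|P_{1/L}A-S\|_2\le1+2\sqrt s\,3^D\le4^D$. By interpolation between these two bounds,
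\[
\|P_{1/L}A-S\|_{D/(D-1)}\le(5e^{-L})^{1-2/D}(4^D)^{2/D}\le100\,e^{-L}.\qedhere
\]
\end{proof}

\subsection{Hidden Clusters}
We work in the setting of Theorem \ref{thm:transfer}. Fix $r$ disjoint blocks of $d'$ coordinates in $\R^d$. Let $u_i$ have independent uniform entries $\pm1/\sqrt{d'}$ on block $i$ and zeros elsewhere, and put $U=[u_1,\dots,u_r]$. Let $(J_t,X_t)$ be copies of $(J,X)$ and let $g_t'\sim\gamma$, all independent. Define matrices $Y$ and $W_z$ by their columns
\[
y_t=UX_t+(I-UU\trans)g_t',\qquad w_t=Uv_{J_t},
\]
where $z=(U,J_1,\dots,J_m)$. The variable $z$ takes finitely many values, $W_z\in\C_k$, and $\E\ip Y{W_z}=m\,\E\ip X{v_J}$.

Put $\chi_\alpha(J)=\E[h_\alpha(X)\mid J]$. For $\bm\alpha=(\alpha_1,\dots,\alpha_m)$ let $|\bm\alpha|=\sum_t|\alpha_t|$, and define
\[
\lambda_z(G)=\sum_{|\bm\alpha|\le2D}\ \prod_{t=1}^m\chi_{\alpha_t}(J_t)\,h_{\alpha_t}(U\trans g_t).
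\]
For every polynomial $p$ of degree at most $2D$,
\begin{equation}\label{eq:calib}
\E[p(Y)\mid z]=\E_G\,\lambda_z(G)p(G).
\end{equation}
This follows by averaging $p$ over the components orthogonal to $U$ and expanding the resulting polynomial of $U\trans G$ in the Hermite basis.

\begin{lemma}\label{lem:low}
For every real function $\beta$ of $z$, the polynomial $\Gamma_\beta=\E_z[\beta(z)\lambda_z]$ satisfies $\|\Gamma_\beta\|_D\le e\,(\E\beta^2)^{1/2}$.
\end{lemma}
\begin{proof}
Put $\beta_{\bm\alpha}(U)=\E[\beta\prod_t\chi_{\alpha_t}(J_t)\mid U]$. Then $\Gamma_\beta=\sum_{|\bm\alpha|\le2D}T_{\bm\alpha}$, where
\[
T_{\bm\alpha}=\E_U\Big[\beta_{\bm\alpha}(U)\prod_th_{\alpha_t}(U\trans g_t)\Big]
\]
has Hermite degree $|\bm\alpha|$. The blocks are disjoint, so \eqref{eq:corr} shows that the $T_{\bm\alpha}$ are mutually orthogonal. It also shows that, for an independent copy $U'$ of $U$ and $j_i=\sum_t\alpha_{t,i}$,
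\[
\|T_{\bm\alpha}\|_2^2=\E\Big[\beta_{\bm\alpha}(U)\beta_{\bm\alpha}(U')\prod_i\ip{u_i}{u_i'}^{j_i}\Big]
\le\E\Big[\beta_{\bm\alpha}(U)^2\prod_i|\ip{u_i}{u_i'}|^{j_i}\Big].
\]
Given $U$, the inner products are independent averages of $d'$ random signs. By Khintchine's inequality their $j$th absolute moments are at most $(j/d')^{j/2}$. Hence $\|T_{\bm\alpha}\|_2^2\le(2D/d')^{|\bm\alpha|/2}\,\E\beta_{\bm\alpha}^2$. We apply \eqref{eq:hyper} and then drop the restriction on $|\bm\alpha|$, which gives
\[
\|\Gamma_\beta\|_D^2\le\sum_{\bm\alpha}\kappa^{|\bm\alpha|}\,\E\beta_{\bm\alpha}^2
=\E_U\ip{\beta(U,\cdot)}{Q^{\otimes m}\beta(U,\cdot)}.
\]
Here $Q=\sum_\alpha\kappa^{|\alpha|}\chi_\alpha\otimes\chi_\alpha$ is an operator on $L^2$ of the law of $J$.

There are at most $r^j$ multi-indices of degree $j$, and each has $\E\chi_\alpha^2\le R^{2j}$. So the terms of degree $j$ in $Q$ have total norm at most $\zeta^j$. The term $\alpha=0$ is the projection on the constants. For $1\le|\alpha|\le2\ell+1$ we have $\E\chi_\alpha=\E h_\alpha(X)=0$. These terms therefore act on the orthogonal complement of the constants, and their sum has norm at most $\sum_{j\ge1}\zeta^j\le1$. Thus the terms with $|\alpha|\le2\ell+1$ together have norm one, and
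\[
\|Q\|_{\rm op}\le1+2\zeta^{2\ell+2}\le1+2/m.
\]
We conclude that $\|Q^{\otimes m}\|_{\rm op}\le e^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Apply Lemma \ref{lem:factor} to the family $(W_z)$, and note that $\|A\|_2\le2m\sqrt d$. Define the matrix polynomial $\Gamma=\E_z[\lambda_zB_z]$. Lemma \ref{lem:low} for each entry and the triangle inequality in $L^{D/2}$ give $\|\Gamma\|_D\le e(\E\|B_z\|_F^2)^{1/2}\le es$. We estimate
\[
\Delta=\E_G\tr\big(\Gamma(G)\,P_{1/L}A(G)\big)
\]
in two ways.

Let $S$ be given by Lemma \ref{lem:approx}. By \eqref{eq:calib}, $\E_G\tr(\Gamma S)=\E\tr(B_zS(Y))\ge0$. H\"older's inequality then gives
\[
\Delta\ge-es\cdot100\,e^{-L}\cdot2m\sqrt d\ge-600\,m\sqrt d\,e^{-L/2}.
\]

On the other hand, applying $P_{1/L}$ to the factorization gives
\[
\tr(B_z\,P_{1/L}A(G))=P_{1/L}\sigma_K(G)-e^{-1/L}\ip G{W_z}.
\]
We multiply by $\lambda_z(G)$, average, and use \eqref{eq:calib} on the linear term. With $\Gamma_1=\E_z\lambda_z$, this yields
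\[
\Delta=\E_G[\Gamma_1\,P_{1/L}\sigma_K]-e^{-1/L}m\,\E\ip X{v_J}.
\]
The polynomial $\Gamma_1$ has mean one, and $\|\Gamma_1\|_2\le e$. The function $\sigma_K$ is $\sqrt m$-Lipschitz, so its variance is at most $m$ by the Gaussian Poincar\'e inequality. Hence the first term is at most $m\Rad(K)+e\sqrt m$. Comparing the two estimates proves the theorem.
\end{proof}

\section{Solution of the Moment Problem}\label{sec:moments}
It remains to make $\E\ip X{v_J}$ large. The next lemma, proved in the appendix, shows that it is enough to match $2\ell$ moments approximately.

\begin{lemma}\label{lem:repair}
Let $\eta\in(0,1)$, $C_0=3^{2\ell+1}$ and $r\le k$. Let $\pi$ be a $k$-tame law on $\R^r$ with
\[
\sum_{1\le|\alpha|\le2\ell}(\E_\pi h_\alpha)^2\le\Big(\frac\eta{4C_0}\Big)^2.
\]
There is a law $\pi'$ such that $(1-\eta)\pi+\eta\pi'$ matches $2\ell+1$ moments and is $R$-tame, where $R=C_\ell k^{4\ell+2}/\eta$ and $C_\ell$ depends only on $\ell$.
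\end{lemma}

\begin{proposition}\label{prop:plant}
Let $\eta\in(0,1)$ and let $R$ be as in Lemma \ref{lem:repair}. In each of the following cases there are $r\le k$, unit vectors $v_1,\dots,v_k\in\R^r$ and a pair $(J,X)$, with $X$ being $R$-tame and matching $2\ell+1$ moments, for which the stated bound holds.
\begin{enumerate}
\item[(a)] If $\ell=1$ and $k\ge2$, then $\E\ip X{v_J}\ge(1-\eta)\sqrt{k-1}$.
\item[(b)] If $k\ge k_0(\ell,\eta)$, then $\E\ip X{v_J}\ge(1-\eta)^3(\ell!\,k)^{1/(2\ell)}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let the $v_j$ be the vertices of a centered regular simplex in $\R^{k-1}$, and let $\pi$ be uniform on the points $\sqrt{k-1}\,v_j$. This law is $k$-tame, with mean zero and identity covariance, so Lemma \ref{lem:repair} applies. Draw $X$ from the resulting mixture. If it comes from $\pi$, let $J$ be its vertex. Otherwise let $J$ be uniform and independent of $X$. The second case contributes zero because $\sum_jv_j=0$.

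(b) Implied constants below depend only on $\ell$ and $\eta$. We start with a classical quadrature formula. Let $a$ be the largest solution of $\sum_{j=0}^\ell h_j(a)^2=k$, so that $a\sim(\ell!\,k)^{1/(2\ell)}$ as $k\to\infty$. Let $T$ be the symmetric tridiagonal matrix indexed by $0,\dots,\ell$ with $T_{j-1,j}=\sqrt j$, whose diagonal is zero except for
\[
T_{\ell\ell}=a-\sqrt\ell\,h_{\ell-1}(a)/h_\ell(a).
\]
By \eqref{eq:rec}, $(h_j(a))_{j\le\ell}$ is an eigenvector with eigenvalue $a$, first entry $1$ and squared norm $k$. So the spectral measure of $T$ at $e_0$ has the form $\frac1k\delta_a+(1-\frac1k)\nu$, where $\nu$ is a law supported in $\{|x|\le O(a)\}$. A closed walk from $0$ of length at most $2\ell$ can neither use the loop at $\ell$ nor go beyond $\ell$. Thus the first $2\ell$ moments of this measure agree with those given by the infinite matrix of \eqref{eq:rec}, which are Gaussian. In other words,
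\begin{equation}\label{eq:nu}
\E_\nu h_j=-\frac{h_j(a)}{k-1},\qquad1\le j\le2\ell.
\end{equation}

Next we combine $k$ such coordinates so that, usually, exactly one is set to $a$. Put $N=\lceil1/\eta\rceil+1$. Let $S\subseteq\{1,\dots,k\}$ be a uniform set of $N$ elements with probability $p=(1-1/k)/(N(N-1))$, a uniform singleton with probability $1-Np\ge1-\eta$, and empty otherwise. Then
\begin{equation}\label{eq:pair}
\Pr(i\in S)=1/k,\qquad\Pr(i,i'\in S)=1/k^2\quad(i\ne i'),
\end{equation}
and $\Pr(I\subseteq S)\le(N/k)^{|I|}$ for every set $I$. Given $S$, set the coordinates in $S$ equal to $a$ and draw the others independently from $\nu$. The resulting law $\pi$ on $\R^k$ is $k$-tame for large $k$, since $a=O(\sqrt k)$.

Let $1\le|\alpha|\le2\ell$ and let $I$ be the support of $\alpha$. By \eqref{eq:nu},
\[
\E_\pi h_\alpha=\prod_{i\in I}\frac{h_{\alpha_i}(a)}{k-1}\cdot\E\prod_{i\in I}\big(k1_{\{i\in S\}}-1\big).
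\]
The last expectation vanishes for $|I|\le2$ by \eqref{eq:pair}, and its absolute value is always at most $(N+1)^{|I|}$. Also $\prod_i|h_{\alpha_i}(a)|\le(1+a)^{2\ell}=O(k)$. Hence $\E_\pi h_\alpha=O(k^{1-|I|})$. There are $O(k^j)$ such multi-indices with $|I|=j$, so
\[
\sum_{1\le|\alpha|\le2\ell}(\E_\pi h_\alpha)^2=\sum_{3\le j\le2\ell}O(k^{2-j})=O(1/k).
\]
Lemma \ref{lem:repair} therefore applies for large $k$.

Draw $X$ from the resulting mixture and put $v_j=e_j$. Let $\mathcal E$ be the event that $X$ comes from $\pi$ and $S$ is a singleton, so that $\Pr(\mathcal E)\ge(1-\eta)^2$. On $\mathcal E$ let $J$ be the element of $S$. Otherwise let $J$ be uniform and independent of $X$. The average $\bar X$ of the coordinates has mean zero, and $\E[\bar X\mid\mathcal E]=0$ by \eqref{eq:nu}. Therefore
\[
\E\ip X{v_J}=a\Pr(\mathcal E)+\E[\bar X1_{\mathcal E^c}]=a\Pr(\mathcal E),
\]
which gives the claim for large $k$.
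\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, parts (ii) and (iii)]
Intersect $K$ with the ball $\{\|W\|_F^2\le m\}$. This does not increase $\Rad(K)$ and adds at most $dm+1$ to the size. With $L=\lceil4d^c\rceil$, the new size is at most $e^{L/2}$ for large $d$.

Use Proposition \ref{prop:plant} with $\eta/10$ in place of $\eta$: case (b) for part (ii), and case (a), with $\ell=1$, for part (iii). Since $r\le k\le d^c$,
\[
\zeta^2=\frac{2D^3r^2R^4}{\lfloor d/r\rfloor}=O\big(d^{(16\ell+23)c-1}\big).
\]
Choose $c>0$ with $(16\ell+23)c<\varepsilon/(\ell+1)$. For large $d$ we then have $\zeta\le\frac12$ and $\zeta^{2\ell+2}\le d^{\varepsilon-\ell-1}\le1/m$, so Theorem \ref{thm:transfer} applies. As $d\to\infty$ its two error terms tend to zero and $e^{-1/L}\to1$. Since $(1-\eta/10)^6>1-\eta$, both claims follow.
\end{proof}

\section{Multitask Learning and Clustering}\label{sec:mtl}
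Suppose that task $t$ has a distribution $\mathcal D_t$ of examples $(x,y)$ and that we observe $n$ examples from each task, all independent. Let the loss $\varphi(\cdot,y)$ be convex and $1$-Lipschitz, with $\varphi(0,y)$ integrable. The risk is $\mathcal L(W)=\frac1m\sum_t\E_{\mathcal D_t}\varphi(\ip{w_t}x,y)$.

\begin{corollary}
Assume that $\E_{\mathcal D_t}\cosh\ip ux\le\exp(\sigma^2\|u\|_2^2/2)$ for all $t$ and $u$, that $m\ge d^{\ell+\varepsilon}$ and that $d\ge d_0(\ell,\varepsilon)$. Then a minimizer $\hat W$ of the empirical risk over $K_\ell$ satisfies, for an absolute constant $C$,
\[
\E\mathcal L(\hat W)\le\min_{W\in\C_k}\mathcal L(W)+C\sigma\sqrt{\frac{\ell\,k^{1/\ell}}n}.
\]
\end{corollary}
\begin{proof}
By symmetrization and contraction, the excess risk is at most $\frac2{m\sqrt n}\E\sigma_{K_\ell}(Z)$, where $Z$ has columns $n^{-1/2}\sum_i\epsilon_{ti}x_{ti}$ with independent random signs $\epsilon_{ti}$. We have $\E\exp\ip ZV\le\exp(\sigma^2\|V\|_F^2/2)$ for all $V$. For such a matrix, Talagrand's comparison inequality gives $\E\sigma_{K_\ell}(Z)\le C\sigma\,\E\sigma_{K_\ell}(G)$ \citep[Section 8.6]{V18}. Now use Theorem \ref{thm:upper} and $\ell!^{1/\ell}\le\ell$.
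\end{proof}

The passage from Gaussian to subgaussian data by this comparison was used for moment certificates by \citet{DHPT}.

For the next two corollaries we assume the conditions on $d,m,k$ in Theorem \ref{thm:main}(ii), with $d_0$ enlarged if necessary. The first concerns the natural way to improve the cluster norm, which is to shrink the set of task covariances in its definition. A \emph{partition matrix} is the orthogonal projection on the vectors in $\R^m$ that are constant on each part of a partition into at most $k$ parts.

\begin{corollary}
Let $\mathcal S$ be a convex set of size at most $\frac12\exp(d^c)$ which contains all partition matrices. Then
\[
\E\sup_{\Sigma\in\mathcal S}\tr(G\Sigma G\trans)\ge(1-\eta)\,m\,(\ell!\,k)^{1/\ell}.
\]
\end{corollary}
\begin{proof}
Let $K$ be the set of $W$ for which there are $\Sigma\in\mathcal S$ and $T$ with $\tr T\le m$ and $\left(\begin{smallmatrix}T&W\\W\trans&\Sigma\end{smallmatrix}\right)\succeq0$. Its size exceeds that of $\mathcal S$ by at most $d+m+1$. It contains each $W\in\C_k$, as we see by taking $T=WW\trans$ and the partition matrix of $W$. By the Cauchy--Schwarz inequality, $\ip GW^2\le m\tr(G\Sigma G\trans)$. So the expectation is at least $m\Rad(K)^2$.
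\end{proof}

The supremum over the partition matrices themselves is the sum of squares explained by the best $k$-means clustering of the points $g_t$. Its mean is $O(m\log k+kd)$.

\begin{corollary}\label{cor:exact}
Let $f:\R^{d\times m}\to\R$ be convex, with an epigraph of size at most $\frac12\exp(d^c)$. There is $W_0\in\C_k$ with the following property. If the number of independent standard Gaussian linear measurements of $W_0$ is at most
\[
m\Big(\frac{1-\eta}4(\ell!\,k)^{1/\ell}-7\Big),
\]
then minimizing $f$ subject to the measurements recovers $W_0$ uniquely with probability at most $1/100$.
\end{corollary}
\begin{proof}
Let $W_0$ maximize $f$ on $\C_k$ and put $K=\{W:f(W)\le f(W_0),\ \|W\|_F^2\le m\}$. This is a relaxation of size at most $\exp(d^c)$. The set $K-W_0$ lies in the descent cone of $f$ at $W_0$ and in the ball of radius $2\sqrt m$. Let $\delta$ be the statistical dimension of that cone, that is, the mean squared norm of the projection of $G$ on its closure. Then $m\Rad(K)\le2\sqrt{m\delta}$. By \citet[Theorem II]{ALMT}, recovery from at most $\delta-\sqrt{8dm\log400}$ measurements has probability at most $1/100$. Since $d\le m$, the square root is at most $7m$.
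\end{proof}

The trace norm recovers a matrix of rank $k$ from $O(k(d+m))$ such measurements \citep{CRPW}. For $d\le m\le d^{2-\varepsilon}$ and large $k\le d^c$, it is therefore within a constant factor of the best semidefinite penalty for clustered matrices.

\section{Conclusion}\label{sec:end}
We found the asymptotically smallest Rademacher complexity that a semidefinite relaxation of task clustering can have. Between $d^{1+\varepsilon}$ and $d^{2-\varepsilon}$ tasks, it is attained by the centered spectral $k$-support norm. Each further factor of $d$ in the number of tasks permits an improvement by a power of $k$, and no polynomial number of tasks brings a program of size $\exp(d^c)$ down to $\log k$.

The lower bound concerns semidefinite relaxations and not all algorithms. For example, nonconvex methods can cluster spherical Gaussian mixtures in polynomial time at squared separation close to $\log k$ \citep{LiuLi,DK}. We have not determined the optimal complexity when $k$ is a large power of $d$, or inside the windows $m=d^{\ell+o(1)}$. It also remains open whether the order of the bound in Corollary \ref{cor:exact} can be attained for $\ell\ge2$.

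\appendix
\section{Appendix}
Here we prove the two lemmas whose proofs were postponed.

\begin{proof}[Proof of Lemma \ref{lem:factor}]
Write $K=\{\Psi(B):B\in\mathcal A,\ B\succeq0\}$, with $\mathcal A$ an affine space and $\Psi$ an affine map. After restricting to the span of the ranges of the feasible matrices, we may assume that $\mathcal A$ contains a positive definite matrix. The program defining $\sigma_K(G)$ is then strictly feasible and bounded, so its dual optimum is attained. This gives $A(G)\succeq0$ with
\[
\sigma_K(G)-\ip G{\Psi(B)}=\tr(A(G)B)\qquad\text{for all }B\in\mathcal A.
\]

Choose feasible $B_z$ with $\Psi(B_z)=W_z$, and compress all matrices to the span of the ranges of the $B_z$. Let $\bar B\succ0$ maximize the determinant on $\conv\{B_z\}$. First order optimality gives $\tr(\bar B^{-1}B_z)\le s$. Replace $B_z$ by $\bar B^{-1/2}B_z\bar B^{-1/2}$ and $A$ by $\bar B^{1/2}A\bar B^{1/2}$. The factorization is preserved, $\tr B_z\le s$, and the identity lies in $\conv\{B_z\}$. Hence every $A\succeq0$ that satisfies the factorization equations at $G$ has
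\[
\tr A\le\max_z\big(\sigma_K(G)-\ip G{W_z}\big)\le2\sqrt m\,\|G\|_F.
\]
The set of such pairs $(G,A)$ is closed and has nonempty compact sections, so it admits a Borel selection. Finally, pad the matrices with zeros to order $s$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:repair}]
We need two facts. First, if $p$ has degree at most $2\ell+1$, then \eqref{eq:hyper} and $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$ give $\|p\|_2\le C_0\|p\|_1$. By the Hahn--Banach theorem, every polynomial $q$ of degree at most $2\ell+1$ is therefore the Hermite truncation, at that degree, of a function $f$ with $\|f\|_\infty\le C_0\|q\|_2$. In particular, if $q$ has mean zero and $\|q\|_2\le1/C_0$, then $\gamma_q=(1+f)\gamma$ is a probability law with density at most $2$.

Second, $\|h_j(T\,\cdot)\|_2\le(3T)^j$ for every number $T\ge1$. This follows from \eqref{eq:rec} by induction, because multiplication by $x$ has norm at most $2\sqrt{j+1}$ on polynomials of degree at most $j$.

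For a law $\nu$ put $\hat\nu=\sum_{1\le|\alpha|\le2\ell+1}(\E_\nu h_\alpha)h_\alpha$. Split this as $\hat\nu_{\rm low}+\hat\nu_{\rm top}$, where the second term has Hermite degree $2\ell+1$. The map $\nu\mapsto\hat\nu$ respects mixtures, and $\hat\gamma_q=q$. By tameness, $\|\hat\pi_{\rm top}\|_2\le M:=k^{3(2\ell+1)/2}$.

We cancel the top degree by placing a small mass far from the origin. Put
\[
q=-\frac{\hat\pi_{\rm top}}{C_0M},\qquad T=\frac{8C_0^2M(9k)^\ell}\eta,\qquad\eta_1=\frac{(1-\eta)C_0M}{T^{2\ell+1}}\le\frac\eta2,
\]
and let $\nu$ be the law of $TZ$, where $Z\sim\gamma_q$. For $|\alpha|\le2\ell+1$,
\[
\E_\nu h_\alpha=\E h_\alpha(Tg)+\E\,q(g)h_\alpha(Tg).
\]
If $|\alpha|\le2\ell$, the second term vanishes. If $|\alpha|=2\ell+1$, the first vanishes by parity and the second equals $T^{2\ell+1}\E\,q(g)h_\alpha(g)$. Hence
\[
\hat\nu_{\rm top}=T^{2\ell+1}q,\qquad\|\hat\nu_{\rm low}\|_2\le\Big(\sum_{j=1}^{2\ell}(9kT^2)^j\Big)^{1/2}\le2(9k)^\ell T^{2\ell}.
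\]
It follows that $q'=(1-\eta)\hat\pi+\eta_1\hat\nu$ has no top component, and that
\[
\|q'\|_2\le\frac\eta{4C_0}+\frac{2C_0M(9k)^\ell}T=\frac\eta{2C_0}.
\]
With $\eta_2=\eta-\eta_1\ge\eta/2$, the law $\gamma_{-q'/\eta_2}$ is thus defined, and the mixture
\[
(1-\eta)\pi+\eta_1\nu+\eta_2\gamma_{-q'/\eta_2}
\]
matches $2\ell+1$ moments. For $\alpha\ne0$, the mean of $h_\alpha^2$ under its three components is at most $k^{2|\alpha|}$, $2(3T)^{2|\alpha|}$ and $2$ respectively. So the mixture is $5T$-tame, and $5T\le C_\ell k^{4\ell+2}/\eta$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem[Amelunxen et al.(2014)]{ALMT} D. Amelunxen, M. Lotz, M. McCoy and J. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 2014.
\bibitem[Argyriou et al.(2012)]{Argyriou} A. Argyriou, R. Foygel and N. Srebro. Sparse prediction with the $k$-support norm. \emph{NIPS}, 2012.
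\bibitem[Bandeira et al.(2020)]{BKW} A. Bandeira, D. Kunisky and A. Wein. Computational hardness of certifying bounds on constrained PCA problems. \emph{ITCS}, 2020.
\bibitem[Barak et al.(2016)]{Barak} B. Barak, S. Hopkins, J. Kelner, P. Kothari, A. Moitra and A. Potechin. A nearly tight sum-of-squares lower bound for the planted clique problem. \emph{FOCS}, 2016.
\bibitem[Bri\"et et al.(2015)]{BDP} J. Bri\"et, D. Dadush and S. Pokutta. On the existence of 0/1 polytopes with high semidefinite extension complexity. \emph{Mathematical Programming}, 2015.
\bibitem[Brown-Cohen and Raghavendra(2020)]{BCR} J. Brown-Cohen and P. Raghavendra. Extended formulation lower bounds for refuting random CSPs. \emph{SODA}, 2020.
\bibitem[Carpentier and Verzelen(2026)]{CV} A. Carpentier and N. Verzelen. Low-degree polynomials lower bounds for clustering in small dimension. arXiv:2610.37272, 2026.
\bibitem[Chandrasekaran and Jordan(2013)]{CJ} V. Chandrasekaran and M. Jordan. Computational and statistical tradeoffs via convex relaxation. \emph{PNAS}, 2013.
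\bibitem[Chandrasekaran et al.(2012)]{CRPW} V. Chandrasekaran, B. Recht, P. Parrilo and A. Willsky. The convex geometry of linear inverse problems. \emph{Foundations of Computational Mathematics}, 2012.
\bibitem[Diakonikolas et al.(2025)]{DHPT} I. Diakonikolas, S. Hopkins, A. Pensia and S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. \emph{STOC}, 2025.
\bibitem[Diakonikolas and Kane(2024)]{DK} I. Diakonikolas and D. Kane. Implicit high-order moment tensor estimation and learning latent variable models. arXiv:2411.15669, 2024.
\bibitem[Diakonikolas et al.(2017)]{DKS} I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. \emph{FOCS}, 2017.
\bibitem[Diakonikolas et al.(2024)]{DKPP} I. Diakonikolas, S. Karmalkar, S. Pang and A. Potechin. Sum-of-squares lower bounds for non-Gaussian component analysis. \emph{FOCS}, 2024.
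\bibitem[Ghosh et al.(2020)]{Ghosh} M. Ghosh, F. Jeronimo, C. Jones, A. Potechin and G. Rajendran. Sum-of-squares lower bounds for Sherrington--Kirkpatrick via planted affine planes. \emph{FOCS}, 2020.
\bibitem[Gouveia et al.(2013)]{GPT} J. Gouveia, P. Parrilo and R. Thomas. Lifts of convex sets and cone factorizations. \emph{Mathematics of Operations Research}, 2013.
\bibitem[Hopkins et al.(2017)]{HKP} S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm and D. Steurer. The power of sum-of-squares for detecting hidden structures. \emph{FOCS}, 2017.
\bibitem[Hopkins and Li(2018)]{HL} S. Hopkins and J. Li. Mixture models, robustness, and sum of squares proofs. \emph{STOC}, 2018.
\bibitem[Jacob et al.(2008)]{Jacob} L. Jacob, F. Bach and J.-P. Vert. Clustered multi-task learning: a convex formulation. \emph{NIPS}, 2008.
\bibitem[Janson(1997)]{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
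\bibitem[Kothari and Lin(2026)]{KL} P. Kothari and A. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.
\bibitem[Kothari et al.(2018)]{KSS} P. Kothari, J. Steinhardt and D. Steurer. Robust moment estimation and improved clustering via sum of squares. \emph{STOC}, 2018.
\bibitem[Lee et al.(2015)]{LRS} J. Lee, P. Raghavendra and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. \emph{STOC}, 2015.
\bibitem[Liu and Li(2022)]{LiuLi} A. Liu and J. Li. Clustering mixtures with almost optimal separation in polynomial time. \emph{STOC}, 2022.
\bibitem[Maurer and Pontil(2013)]{Maurer} A. Maurer and M. Pontil. Excess risk bounds for multitask learning with trace norm regularization. \emph{COLT}, 2013.
\bibitem[McDonald et al.(2014)]{MPS} A. McDonald, M. Pontil and D. Stamos. New perspectives on $k$-support and cluster norms. arXiv:1403.1481, 2014.
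\bibitem[Peng and Wei(2007)]{Peng} J. Peng and Y. Wei. Approximating $k$-means-type clustering via semidefinite programming. \emph{SIAM Journal on Optimization}, 2007.
\bibitem[Vershynin(2012)]{V12} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing}, Cambridge University Press, 2012.
\bibitem[Vershynin(2018)]{V18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
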